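# On modified-area relaxations of the two-dimensional Knapsack and Bin Packing Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectangles that cannot be rotated, and whose total area is at most that of a bin, may need three bins. Caprara and Monaci asked whether modified areas that depend on the instance give better worst-case bounds. We show that $n$ rectangles satisfying at most $4n+3$ explicit modified-area inequalities can be packed into two bins, in $O(n\log n)$ time. The inequalities come from conservative scales, the instance-dependent generalization of dual feasible functions. Imposed simultaneously, they give a relaxation of the two-dimensional Bin Packing Problem with worst-case ratio exactly $2$, and one of the two-dimensional Knapsack Problem with ratio exactly $\frac12$. No family of conservative scales improves the first ratio, and no family of dual feasible functions improves the second. No finite family of dual feasible functions fixed in advance brings the bin packing ratio below $3$.

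*Keywords:* Two-dimensional Knapsack; Two-dimensional Bin Packing; Dual feasible function; Conservative scale; Worst-case performance

## 1. Introduction

We consider a set $N=\{1,\dots,n\}$ of rectangles (*items*), where item $j$ has *width* $w_j\in(0,1]$ and *height* $h_j\in(0,1]$. Items are packed into unit squares (*bins*) with their edges parallel to the axes, without overlap and without rotation. In the *two-dimensional Knapsack Problem* (2KP), each item has a *profit* $p_j>0$ and one seeks a most profitable subset that fits into one bin. In the *two-dimensional Bin Packing Problem* (2BPP), all items must be packed into as few bins as possible.

Deciding whether a set fits into one bin is strongly NP-hard, so exact algorithms for both problems rely on relaxations that ignore the geometry. The simplest keeps only the item areas. Using a theorem of Steinberg [13], Caprara and Monaci [2] showed that a set of area at most 1 fits into three bins. They deduced that the area relaxation has worst-case ratio exactly $\frac13$ for 2KP and exactly $3$ for 2BPP.

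Stronger bounds come from the framework of Fekete and Schepers [6], in which widths and heights are modified before the areas are computed. The modification is given by *dual feasible functions* or, more generally, by *conservative scales*, which need only be valid for the items at hand (see also [4]). Caprara and Monaci closed their paper by asking whether instance-dependent modifications give much better worst-case ratios, a problem they called "perhaps crucial". They later observed that, on benchmark instances, sets satisfying all the modified-area inequalities generally do fit into one bin [3]. Caprara [1] used dual feasible functions to obtain an asymptotic factor of $1.691\ldots$ for 2BPP, but an asymptotic factor says nothing about a single bin. We know of no published absolute guarantee for these relaxations that improves on [2].

In this paper we show that a set satisfying all the modified-area inequalities always fits into two bins, and may need two. A linear number of explicit inequalities is enough. The proof gives an $O(n\log n)$ algorithm that, for any set of items, returns either a packing into two bins or a single modified-area inequality proving that one bin is impossible.

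The closest earlier packing result is due to Harren and van Stee [9] and to Jansen, Prädel and Schwarz (see the joint paper [8]). They pack a set into two bins in polynomial time *assuming that it fits into one*. Their proofs use the unknown one-bin packing, and their algorithms call an approximation scheme for maximizing the packed area. Our hypothesis is weaker and can be checked by sorting, and our algorithm only sorts items and arranges them in stacks and rows. Our results concern the quality of relaxations. As approximation ratios, $2$ for 2BPP [8] and values above $\frac12$ for 2KP [7] are already known.

In Section 2, we define the relaxations and list the inequalities. In Section 3, we prove the two-bin result. In Section 4, we derive the tight ratios $2$ for 2BPP and $\frac12$ for 2KP, and show that no fixed finite family of dual feasible functions achieves the former. Our relaxations impose several inequalities at once and use conservative scales, as in [3,6]. The narrowest reading of the question in [2], with a single pair of dual feasible functions, is not settled here; see Section 5.

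## 2. A relaxation by modified areas

Let $a_j:=w_jh_j$. For $S\subseteq N$, let $w(S)$, $h(S)$ and $a(S)$ be the total width, height and area of $S$. An item is *wide* if $w_j>\frac12$ and *tall* if $h_j>\frac12$. To *transpose* a statement or a procedure is to exchange the roles of widths and heights. We write $t^+:=\max\{t,0\}$.

A function $f:[0,1]\to[0,1]$ is *dual feasible* if $\sum_i f(t_i)\le1$ for every finite sequence with $\sum_i t_i\le1$. A vector $f\in[0,1]^N$ is a (*conservative*) *scale* for the widths if $\sum_{j\in S}f_j\le1$ whenever $w(S)\le1$. Scales for the heights are defined in the same way. Every dual feasible function gives a scale, namely $f_j:=f(w_j)$.

**Lemma 1** (Fekete and Schepers [6]). *Let $f$ be a scale for the widths and $g$ a scale for the heights. If $S\subseteq N$ fits into one bin, then*

$$\sum_{j\in S}f_jg_j\le1. \tag{1}$$

Let $\mathcal P$ be a family of such pairs $(f,g)$, which may depend on the instance $I$. Call $S$ *$\mathcal P$-admissible* if it satisfies (1) for every pair in $\mathcal P$. For 2KP, let $U_{\mathcal P}(I)$ be the maximum profit of a $\mathcal P$-admissible set. For 2BPP, let $L_{\mathcal P}(I)$ be the minimum number of $\mathcal P$-admissible sets that partition $N$. These are the multi-constraint knapsack and vector packing relaxations of [6]. With $OPT(I)$ denoting the optimum of the respective problem, their *absolute worst-case ratios* are

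$$r(U_{\mathcal P}):=\inf_I\frac{OPT(I)}{U_{\mathcal P}(I)},\qquad r(L_{\mathcal P}):=\sup_I\frac{OPT(I)}{L_{\mathcal P}(I)}.$$

For $0<t\le\frac12$, let

$$Y_S(t):=h(\{j\in S:w_j>1-t\}),\qquad Z_S(t):=h(\{j\in S:w_j\ge t\}).$$

Our family $\mathcal P_0$ corresponds to the inequalities

$$a(S)\le1, \tag{2}$$

$$Y_S(\tfrac12)\le1, \tag{3}$$

$$Y_S(w_e)+Z_S(w_e)\le2\qquad(e\in N,\ \tfrac13<w_e\le\tfrac12), \tag{4}$$

$$Y_S(w_e)+h(S\cap\{e\})\le1\qquad(e\in N,\ \tfrac13<w_e\le\tfrac12), \tag{5}$$

together with the transposes of (3)–(5). There are at most $4n+3$ inequalities. Each of (2)–(5) has the form (1) with $g_j=h_j$:

- For (2), take $f_j=w_j$.
- For (3), let $f$ be $1$ on the wide items and $0$ elsewhere.
- For (4), let $f_j$ be $1$ if $w_j>1-w_e$, $\frac12$ if $w_e\le w_j\le1-w_e$, and $0$ otherwise. As $w_e>\frac13$, this is a dual feasible function, which appears in [6].
- For (5), let $f$ be $1$ on $e$ and on the items wider than $1-w_e$, and $0$ elsewhere. Any two of these items have total width above 1, so $f$ is a scale.

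Only (5) uses scales that are not given by dual feasible functions. Sorting and prefix sums allow all the inequalities to be checked in $O(n\log n)$ time.

## 3. Packing procedures

Throughout this section, *admissible* means $\mathcal P_0$-admissible. Subsets of admissible sets are admissible. An item is *small* if both its sides are at most $\frac13$, and *flat* if $\frac13<w_j\le\frac12$ and $h_j\le w_j$. For real $x,y$, define

$$c(x,y):=(1-x)(1-y)+xy=\tfrac12+\tfrac12(1-2x)(1-2y).$$

A *level* is a vertical coordinate. A *left stack* is a pile of items that starts on the floor of the bin and touches its left side, with widths nonincreasing upwards. A *right stack* hangs from the ceiling and touches the right side, with widths nonincreasing downwards. The *profile* of a stack gives its width at each level, and is zero at the levels it does not meet.

As in [8,9], we put the wide items into one bin and the remaining tall items into the other. The main difficulty is that the items left over cannot be divided so that each bin receives area exactly $\frac12$. We show that suitable configurations accept small items up to a total area of $\frac59$. This is just enough, since a small item has area at most $\frac19$.

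### 3.1. Rows beside a stack

Procedure ROWS adapts Next Fit Decreasing Height [5] to a region

$$\{(u,t):0\le t\le\ell,\ \varphi(t)\le u\le\omega\},$$

where $\varphi:[0,\ell]\to[0,\omega]$ is nonincreasing. Its input is a nonempty set $E$ of items of width at most $\xi$, which it considers by nonincreasing height.

Set $b_0:=\ell$. To start row $i$, let $e_i$ be the first unpacked item, let $H_i$ be its height, and set $b_i:=b_{i-1}-H_i$. If $b_i<0$ or $\varphi(b_i)+w_{e_i}>\omega$, the procedure *stops at* $e_i$. Otherwise it stands $e_i$ and the following items on level $b_i$, from right to left, as long as their total width is at most $\omega-\varphi(b_i)$. It then starts the next row, unless all items are packed. Since $\varphi$ is nonincreasing, the rows lie inside the region.

**Lemma 2.** *Suppose that ROWS stops at $e$, and let $P$ consist of $e$ and the packed items. Let $H$ be the largest height in $E$, and put $m:=(\ell-H)^+$ and $\Phi:=\int_0^m\varphi$.*

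*(a) For every $o\in E$, we have $a(P\setminus\{o\})+\Phi\ge(\omega-\xi)m$. The inequality is strict if $m>0$.*

*(b) If $H\le\ell$, $\kappa\le\xi$ and $\varphi\le\omega-\kappa$ everywhere, then $a(P)+\Phi>(\omega-\xi)m+\kappa h_e$.*

**Proof.** If $H>\ell$ there is nothing to prove, so assume $b_1=m\ge0$. Let $e=e_{k+1}$. If $k=0$, then $\varphi(m)+w_e>\omega$. Hence $\varphi>\omega-\xi$ on $[0,m]$, and in case (b) also $w_e>\kappa$. Both claims follow.

Now let $k\ge1$. For $i\le k$, let $C_i$ consist of row $i$ and the item $e_{i+1}$, and put $d_i:=(\omega-\xi-\varphi(b_i))^+$. We have $w(C_i)>\omega-\varphi(b_i)$. Moreover, $C_i$ has at least two items, all of height at least $H_{i+1}$. So, after any one of its items is deleted, $C_i$ still has area greater than $d_iH_{i+1}$.

On $[b_{i+1},b_i]\cap[0,m]$ we have $\varphi+d_i\ge\omega-\xi$. If $b_{k+1}\ge0$, the stopping rule gives $\varphi>\omega-\xi$ on $[0,b_{k+1}]$. Therefore

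$$\Phi+\sum_{i=1}^k d_iH_{i+1}\ge(\omega-\xi)m. \tag{6}$$

For (a) we may assume $o\in P$, say $o\in C_q$. Delete $e_{i+1}$ from $C_i$ for $i<q$, delete $o$ from $C_q$, and delete $e_i$ from $C_i$ for $i>q$. The resulting sets are disjoint subsets of $P\setminus\{o\}$, so (a) follows from (6).

For (b), delete $e_{i+1}$ from $C_i$ for $i<k$ and keep $C_k$ whole. These sets are disjoint subsets of $P$. Since $w(C_k)>\omega-\varphi(b_k)\ge d_k+\kappa$, the area of $C_k$ exceeds $d_kH_{k+1}+\kappa h_e$. Now apply (6). □

The bound in the next lemma has the form of the bound of Meir and Moser [11] for squares. The case $x=y=\frac12$ is essentially a consequence of Steinberg's theorem noted by Jansen and Zhang [10]. We also need the case $x=y=\frac13$.

**Lemma 3.** *Let $0<x,y\le\frac12$. Let $B$ be a set of items of width at least $x$ with $h(B)\le1$. Let $E$ be a disjoint set of items of width at most $x$ and height at most $y$. If $a(B\cup E)\le c(x,y)$, then $B\cup E$ fits into one bin.*

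**Proof.** Put $B$ into a left stack. Continue the stack with the items of $E$, by nonincreasing width, until an item $o$ would cross the ceiling. If this never happens, we are done. Otherwise let $\xi:=w_o\le x$. The profile $\varphi$ of the stack is at least $\xi$ on $[0,1-h_o]$.

Apply ROWS with $\ell=\omega=1$ to the remaining items, including $o$. Their largest height $H$ satisfies $h_o\le H\le y$. If ROWS stops, Lemma 2(a) gives

$$\begin{aligned}a(B\cup E)&>(1-\xi)(1-H)+a_o+\int_{1-H}^{1-h_o}\varphi\\ &\ge(1-\xi)(1-H)+\xi H=c(\xi,H)\ge c(x,y),\end{aligned}$$

a contradiction. □

### 3.2. Adding small items to two stacks

A *two-stack packing* of a set $B$ is a packing into one bin that consists of a left stack and a possibly empty right stack, the latter containing no wide item. Stacks sorted in opposite directions have been used before, for example in [9,12]. The *rounded area* of $B$ is

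$$\bar a(B):=\sum_{j\in B}\max\{w_j,\tfrac13\}\,h_j .$$

**Lemma 4.** *Suppose that $B$ has a two-stack packing and that $E$ is a disjoint set of small items. If $\bar a(B)+a(E)\le\frac59$, then $B\cup E$ fits into one bin.*

**Proof.** If $h(B)\le1$, round the widths in $B$ up to at least $\frac13$ and apply Lemma 3 with $x=y=\frac13$. So assume $h(B)>1$ and $E\ne\emptyset$.

Let $\varphi$ and $\psi$ be the profiles of the left and right stacks, computed with the rounded widths. Then $\bar a(B)=\int_0^1(\varphi+\psi)$. Every level meets a stack, and the levels that meet both form a nonempty interval $J$. The *lower zone* is the interval of levels below $J$ at which $\varphi\le\frac23$. The *upper zone* is the interval of levels above $J$.

Let $\ell\ge\ell'\ge0$ be the lengths of the two zones, in either order. Outside the zones $\varphi+\psi\ge\frac23$, and inside them $\frac13\le\varphi+\psi\le\frac23$. Hence

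$$\bar a(B)\ge\tfrac23-\tfrac13(\ell+\ell'). \tag{7}$$

Since $\bar a(B)<\frac59$, it follows that $\ell+\ell'>\frac13$.

We first pack the set $E'$ of items of $E$ that are higher than $\ell$. Put $X:=w(E')$ and suppose $X>0$. Then $\ell<\frac13$, both zones have positive length, and $a(E')>X\ell$.

Take $t\in J$ and let $\gamma:=1-\varphi(t)-\psi(t)\le\frac13$. We have $\varphi\ge\varphi(t)$ on the lower zone and $\psi\ge\psi(t)$ on the upper zone. So the right-hand side of (7) can be increased by

$$(\varphi(t)-\tfrac13)\ell'+(\psi(t)-\tfrac13)\ell'=(\tfrac13-\gamma)\ell'.$$

If $X>\gamma$, then $a(E')>\gamma\ell'$, and thus $\bar a(B)+a(E')>\frac23-\frac13\ell>\frac59$, which is excluded. Hence $X\le\frac13$ and $\varphi+\psi\le1-X$ on $J$. The last inequality then holds on both zones as well.

We can therefore shift the right stack to the left by $X$. This frees a strip of width $X$ and height at least $\ell+\ell'>\frac13$ along the right side of the bin. The items of $E'$ go side by side into this strip.

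Whether or not $X=0$, put $\omega:=1-X$, $\xi:=\frac13$ and $\kappa:=\frac13-X\ge0$. Each zone provides a region for ROWS, the upper one after a half-turn. In both regions the profile lies between $\frac13$ and $\frac23=\omega-\kappa$.

If $E\setminus E'$ is nonempty, apply ROWS to it in the zone of length $\ell$. The largest height $H$ of these items is at most $\min\{\ell,\frac13\}$. Suppose that ROWS stops at $e$. Let $A_1$ be the total area of $e$, the items packed by this run, and the rounded stack within this zone. By Lemma 2(b),

$$A_1>(\tfrac23-X)(\ell-H)+\tfrac13H+\kappa h_e=(\tfrac23-X)\ell-\kappa H+\kappa h_e .$$

Apply ROWS in the other zone to the unpacked items, starting with $e$, and suppose that it stops again. Let $A_2$ be the corresponding area for this run, including the item at which it stops but excluding $e$. With $\mu:=\min\{\ell',h_e\}$, Lemma 2(a) for $o=e$ gives

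$$A_2\ge(\tfrac23-X)(\ell'-\mu)+\tfrac13\mu\ge(\tfrac23-X)\ell'-\kappa h_e .$$

Adding $E'$ and the levels outside the zones, we obtain

$$\bar a(B)+a(E)\ge\tfrac23(1-\ell-\ell')+X\ell+A_1+A_2>\tfrac23-X\ell'-\kappa H .$$

Here $H\le\frac13$, and $\ell'<\frac13$ if $X>0$. The right-hand side is thus at least $\frac23-\frac13(X+\kappa)=\frac59$, a contradiction. So all the items are packed. □

### 3.3. Building the two stacks

Procedure STACKS receives a set $W$ of wide items with $h(W)\le1$ and a set $M$ of items that are not wide. Write $Y:=Y_W$. The procedure puts $W$ into a left stack and considers the items $j\in M$ by nonincreasing width:

1. If $j$ fits below the ceiling on top of the left stack, it is put there.
2. Otherwise, let $\rho$ be the current height of the right stack. If $\rho+h_j+Y(w_j)\le1$, then $j$ is appended to the right stack.
3. Otherwise $j$ is *rejected*.

An item $j$ of the right stack lies above level $Y(w_j)$, where the left stack always has width at most $1-w_j$. Hence the accepted items, together with $W$, form a two-stack packing.

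Consider the moment of the first rejection. Let $q$ be the rejected item, and assume $Y(w_q)+h_q\le1$. Put $V:=1-Y(w_q)$, and let the left and right stacks have heights $Y(w_q)+\lambda$ and $\rho$. The rejection means that $\lambda+h_q>V$ and $\rho+h_q>V$. Since $h_q\le V$, the right stack is nonempty. Each of its items $j$ failed to fit on the left, so $\lambda+h_j>V$. In particular,

$$\lambda+\rho>V,\qquad\lambda+h_q>V,\qquad\rho+h_q>V. \tag{8}$$

We will also use the following inequality, valid for $\frac13\le x\le\frac12$ and all real $V,z$:

$$(1-x)(1-V)+x\max\{V,2V-z\}\ge c(x,z). \tag{9}$$

Indeed, as a function of $V$, the left-hand side has slope $2x-1\le0$ for $V<z$ and slope $3x-1\ge0$ for $V>z$. It equals $c(x,z)$ at $V=z$.

**Lemma 5.** *Let $W$ be a set of wide items and $F$ a set of flat items, with $W\cup F$ admissible. Then STACKS applied to $(W,F)$ rejects at most one item. If it rejects $e$, then*

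$$a\big((W\cup F)\setminus\{e\}\big)>c(w_e,2h_e).$$

**Proof.** Suppose that $e$ and later $e'$ are rejected. Let $\Lambda$ and $\rho$ be the heights of the left and right stacks when $e'$ is rejected. Then $\Lambda+h_e>1$ and $\rho+h_{e'}+Y(w_{e'})>1$. All items considered so far have width at least $w_{e'}$, so

$$Z_{W\cup F}(w_{e'})\ge\Lambda+\rho+h_e+h_{e'}>2-Y(w_{e'}).$$

This contradicts (4).

By (5), the inequalities (8) hold for $q=e$. They give $\lambda+\rho>\max\{V,2V-2h_e\}$. When $e$ is rejected, the packed items have area at least $(1-w_e)(1-V)+w_e(\lambda+\rho)$. The claim now follows from (9). □

The rejected item will be transferred to the other bin. In that bin's transposed coordinates it need not be flat, and the next lemma deals with this.

**Lemma 6.** *Let $W$ and $F$ be as in Lemma 5. Let $s$ be a further item with $w_s\le\frac12$, $\frac13\le h_s\le\frac12$ and $Y(w_s)+h_s\le1$. If STACKS applied to $(W,F\cup\{s\})$ rejects an item, then*

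$$a(W\cup F)>\tfrac59-\tfrac13h_s .$$

**Proof.** Let $q$ be the first rejected item. By (5) or the hypothesis on $s$, the inequalities (8) hold. Choose a flat item $j$ with $\lambda+h_j>V$ as follows: take $j=q$ if $q\ne s$, and any item of the right stack if $q=s$.

Let $D$ consist of $q$ and the items packed so far that have width at most $1-w_q$, with $s$ removed. Then $j\in D$. Item $s$ contributes to at most one of the three numbers $\lambda$, $\rho$ and $h_q$, so (8) gives $h(D)>V$. Also,

$$h(D)\ge\lambda+\rho+h_q-h_s>2V-h_j-h_s .$$

Put $x:=\max\{w_q,\frac13\}$. The items of $D$ have width at least $x$, and those counted in $Y(w_q)$ have width at least $1-x$. By (9),

$$\begin{aligned}a(W\cup F)&\ge(1-x)(1-V)+x\,h(D)+(w_j-x)h_j\\ &>c(x,h_j+h_s)+(w_j-x)h_j .\end{aligned}$$

Write $x=\frac13+u$ and $w_j=\frac13+v$, where $0\le u\le v\le\frac16$. The last expression equals

$$\tfrac59-\tfrac13h_s+\Big[\tfrac13(\tfrac13-h_j)+u(h_j+2h_s-1)+vh_j\Big].$$

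Since $h_s\ge\frac13$, the bracket is at least $(\frac13-h_j)(\frac13-u)+vh_j$. This is clearly nonnegative if $h_j\le\frac13$. If $h_j>\frac13$, it is nonnegative because $\frac13-u\le h_j$ and, $j$ being flat, $h_j-\frac13\le v$. □

### 3.4. Packing into two bins

Let $S$ be admissible. We partition it into five sets:

- $W$, the wide items;
- $T$, the tall items that are not wide;
- $F$, the flat items;
- $E$, the small items;
- $G$, the remaining items, which satisfy $\frac13<h_j\le\frac12$ and $w_j<h_j$.

After transposition, the items of $T$ are wide and those of $G$ are flat. So Section 3.3 applies to $(W,F)$ and, in transposed form, to $(T,G)$.

**Lemma 7.** *The set $S$ fits into two bins in each of the following cases.*

*(a) Some set $B\subseteq S$ with $a(B)\ge\frac12$ fits into one bin and contains $W$ or $T$.*

*(b) The set $S\setminus E$ is partitioned into $B_1\supseteq W$ and $B_2\supseteq T$, where $B_1$ has a two-stack packing and all its widths are at least $\frac13$, and $B_2$ has the transposed properties.*

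**Proof.** (a) The set $S\setminus B$ has area at most $\frac12$. If $B\supseteq T$, the wide items of $S\setminus B$ have total height at most 1 by (3), and its other items have both sides at most $\frac12$. So Lemma 3 applies with $x=y=\frac12$. If $B\supseteq W$, use the transposed argument.

(b) By (a), we may assume $a(B_1),a(B_2)<\frac12$. While the area of $B_1$ is less than $\frac49$ and small items remain, add one to it. Add all the other small items to $B_2$.

The first set has area at most $\frac59$, because a small item has area at most $\frac19$. The second set either receives no small item or has area at most $1-\frac49=\frac59$. Lemma 4 and its transpose pack the two sets. □

The complete algorithm is given in Fig. 1.

```
Algorithm 2-BINS:
(1) Partition S into W, T, F, G and E.
(2) Run STACKS on (W,F) and transposed STACKS on (T,G).
    If no item is rejected, finish by Lemma 7(b).
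(3) Exchanging the roles of (W,F) and (T,G) if necessary,
    let e in F be rejected, and set B1 := (W ∪ F) \ {e}.
    If h_e ≤ 1/4, finish by Lemma 7(a).
(4) Run transposed STACKS on (T, G ∪ {e}), which packs
    B2 := T ∪ G ∪ {e}.
(5) If h_e ≥ 1/3, finish by Lemma 7(b). Otherwise keep B1 in
    one bin and pack B2 ∪ E into the other by Lemma 4, transposed.
```

Fig. 1. Packing an admissible set into two bins.

**Proposition 1.** *Every set $S$ that satisfies (2)–(5) and the transposes of (3)–(5) can be packed into two bins. The packing can be found with $O(n\log n)$ arithmetic operations and comparisons.*

**Proof.** If no item is rejected in Step 2, Lemma 7(b) applies. Otherwise we may assume that an item $e\in F$ is rejected, since everything used below is symmetric in $(W,F)$ and $(T,G)$.

Write $x:=w_e$ and $y:=h_e$, so that $\frac13<x\le\frac12$ and $y\le x$. By Lemma 5, the set $B_1=(W\cup F)\setminus\{e\}$ has a two-stack packing and $a(B_1)>c(x,2y)$. If $y\le\frac14$, then $c(x,2y)\ge\frac12$ and Lemma 7(a) applies.

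Now let $\frac14<y\le x$. Then

$$a(W\cup F)>c(x,2y)+xy=1-x-2y+5xy\ge\tfrac49+\tfrac13x. \tag{10}$$

To verify the last inequality, note that the difference of its two sides is linear in $y$. It equals $\frac1{18}-\frac{x}{12}>0$ at $y=\frac14$, and $5(x-\frac13)^2$ at $y=x$. From (2) and (10),

$$a(T\cup G\cup E)<\tfrac59-\tfrac13x. \tag{11}$$

We claim that the items of $T$ higher than $1-y$ have total width at most $1-x$. If $y>\frac13$, this follows from the transpose of (5) for $e$. If $y\le\frac13$ and the claim fails, then $a(T)>(1-x)(1-y)$, and (10) gives

$$a(S)>1-x-2y+5xy+(1-x)(1-y)=1+(1-2x)(1-3y)\ge1,$$

contrary to (2).

The claim shows that $s=e$ satisfies the hypotheses of the transpose of Lemma 6 for $(T,G)$. By (11), Step 4 therefore rejects nothing, and $B_2=T\cup G\cup\{e\}$ has a transposed two-stack packing.

If $y\ge\frac13$, Lemma 7(b) applies to $B_1$ and $B_2$. If $y<\frac13$, then $e$ is the only item of $B_2$ affected by the transposed rounding, and its rounded area is $\frac13x$. By (11), the transpose of Lemma 4 packs $B_2\cup E$ into one bin, while $B_1$ occupies the other.

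The algorithm makes a constant number of sorts and of calls to STACKS and ROWS. Each value of $Y$ or of a profile is found by binary search, which gives the running time. □

## 4. Worst-case ratios

For 2BPP, Proposition 1 determines the best ratio that any family of scales can achieve.

**Proposition 2.** *Every family $\mathcal P$ of pairs of scales has $r(L_{\mathcal P})\ge2$. If $\mathcal P\supseteq\mathcal P_0$, then $r(L_{\mathcal P})=2$.*

**Proof.** The upper bound follows by applying Proposition 1 to each set in an optimal solution of the relaxation.

For the lower bound, take three tall items of size $\frac13\times\frac23$ and three wide items of size $\frac23\times\frac16$, where the width is given first. In a one-bin packing, the tall items would fill the horizontal line through the centre of the bin. The vertical line through the centre would then cross one tall item and all three wide items. Their total height is $\frac76$, so two bins are needed.

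Now let $(f,g)$ be any pair of scales. Let $\sigma\le1$ be the sum of $f$ over the tall items, and $\tau\le1$ the sum of $g$ over the wide items. A wide item and any tall item have total width 1, so $f_j\le1-\frac13\sigma$ for each wide item $j$. A tall item and any two wide items have total height 1, so $g_j\le1-\frac23\tau$ for each tall item $j$. Hence

$$\sum_{j\in N}f_jg_j\le\sigma(1-\tfrac23\tau)+\tau(1-\tfrac13\sigma)=1-(1-\sigma)(1-\tau)\le1,$$

and $L_{\mathcal P}(I)=1$. □

**Proposition 3.** *If $\mathcal P\supseteq\mathcal P_0$, then $r(U_{\mathcal P})\ge\frac12$. If each pair in $\mathcal P$ belongs to $\mathcal P_0$ or is given by dual feasible functions, then $r(U_{\mathcal P})\le\frac12$. In particular, $r(U_{\mathcal P_0})=\frac12$.*

**Proof.** For the first claim, pack an optimal solution of the relaxation into two bins and keep the more profitable one.

For the second, take items of sizes $\frac13\times1$ and $1\times\frac13$, each of profit 1. They do not fit together, but they satisfy the inequalities of $\mathcal P_0$. For all dual feasible $f$ and $g$, we have $f(\frac13)g(1)+f(1)g(\frac13)\le\frac23$. Thus $U_{\mathcal P}(I)=2$ and $OPT(I)=1$. □

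We finally show that the ratio 2 is out of reach for any finite list of functions chosen before the instance is known.

**Proposition 4.** *If $\mathcal P$ is a fixed finite family of pairs of dual feasible functions, then $r(L_{\mathcal P})\ge3$.*

**Proof.** Replacing $f(t)$ by $\sup_{t'\le t}f(t')$ preserves dual feasibility and can only strengthen (1). So assume that all the functions are nondecreasing. They then have countably many discontinuities.

Choose a small $\varepsilon>0$ such that each function is continuous at $1-\varepsilon$, and is either positive on $(0,1]$ or zero on $[0,3\varepsilon]$. Choose $\alpha_1,\dots,\alpha_m$ and $\beta_0,\dots,\beta_k$ in $(\varepsilon,2\varepsilon)$ with $\sum_i\alpha_i=\frac12$ and $\sum_i\beta_i=1-\varepsilon$. A generic choice makes all these numbers continuity points of all the functions. For small $\eta>0$, consider the items

$$Q:\ (1-\varepsilon)\times\varepsilon,\qquad A_i:\ (\alpha_i+\eta)\times(1-\varepsilon+\eta)\quad(1\le i\le m),$$

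$$D_0:\ \tfrac12\times(\beta_0+\eta),\qquad D_i:\ (\tfrac12+\eta)\times\beta_i\quad(1\le i\le k).$$

Suppose that they fit into two bins. No $A_i$ fits together with $Q$, so all the $A_i$ share one bin. For each $j$, no two of $A_1,\dots,A_m,D_j$ can lie one above the other, and their total width exceeds 1. So every $D_j$ is in the bin of $Q$. But no two of $Q,D_0,\dots,D_k$ can lie side by side, and their total height is $1+\eta$. Hence at least three bins are needed.

It remains to show that each pair $(f,g)\in\mathcal P$ satisfies (1) for all sufficiently small $\eta$. If $g$ vanishes on $[0,3\varepsilon]$, only the $A_i$ contribute. Their total width is at most 1, so (1) holds.

If $g$ is positive and $f$ vanishes on $[0,3\varepsilon]$, the $A_i$ contribute nothing. Since $f(\frac12)\le\frac12$, the sum in (1) is at most

$$g(\varepsilon)+\sum_{i\ge1}g(\beta_i)+\tfrac12g(\beta_0+\eta).$$

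As $\eta\to0$, this tends to a value of at most $1-\frac12g(\beta_0)<1$.

If both functions are positive, change each $A_i$ to size $(\alpha_i-\eta/m)\times(1-\varepsilon)$ and $D_0$ to size $\frac12\times\beta_0$. By continuity, the resulting change in the sum tends to 0 with $\eta$. The changed items fit into one bin together with an extra $\varepsilon\times\varepsilon$ square: put $Q$ and the square on the floor, and above them put the row of the $A_i$ beside the column of the $D_j$. By Lemma 1, the upper limit of the sum is at most $1-f(\varepsilon)g(\varepsilon)<1$.

Since $\mathcal P$ is finite, one value of $\eta$ works for all its pairs, and then $L_{\mathcal P}(I)=1$. □

## 5. Concluding remarks

For the vector packing relaxation of 2BPP, the worst case is now determined. Areas give ratio 3, and adding finitely many fixed dual feasible functions does not change it. Instance-dependent scales give ratio 2, and no family of scales does better.

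Three questions remain open. The first is the literal form of the question in [2], in which one pair of dual feasible functions is chosen for the instance and one constraint is imposed. Propositions 2 and 3 show that its ratios cannot be better than 2 and $\frac12$, but we do not know whether these values are attained.

The second is whether Proposition 1 still holds when (5) and its transpose are replaced by the inequalities of *all* pairs of dual feasible functions.

The third is the ratio for 2KP when all conservative scales are used. It is at least $\frac12$ by Proposition 3. It is at most $\frac56$ by the six-item instance of Proposition 2, taken with unit profits.

## References

[1] A. Caprara, Packing $d$-dimensional bins in $d$ stages, Math. Oper. Res. 33 (2008) 203–215.

[2] A. Caprara, M. Monaci, On the two-dimensional Knapsack Problem, Oper. Res. Lett. 32 (2004) 5–14.

[3] A. Caprara, M. Monaci, Bidimensional packing by bilinear programming, Math. Program. 118 (2009) 75–108.

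[4] J. Carlier, F. Clautiaux, A. Moukrim, New reduction procedures and lower bounds for the two-dimensional bin packing problem with fixed orientation, Comput. Oper. Res. 34 (2007) 2223–2250.

[5] E.G. Coffman Jr., M.R. Garey, D.S. Johnson, R.E. Tarjan, Performance bounds for level-oriented two-dimensional packing algorithms, SIAM J. Comput. 9 (1980) 808–826.

[6] S.P. Fekete, J. Schepers, A general framework for bounds for higher-dimensional orthogonal packing problems, Math. Methods Oper. Res. 60 (2004) 311–329; arXiv:cs/0402044.

[7] W. Gálvez, F. Grandoni, S. Heydrich, S. Ingala, A. Khan, A. Wiese, Approximating geometric knapsack via L-packings, arXiv:1711.07710, 2017.

[8] R. Harren, K. Jansen, L. Prädel, U.M. Schwarz, R. van Stee, Two for one: tight approximation of 2D bin packing, Internat. J. Found. Comput. Sci. 24 (2013) 1299–1327.

[9] R. Harren, R. van Stee, An absolute 2-approximation algorithm for two-dimensional bin packing, arXiv:0903.2265, 2009.

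[10] K. Jansen, G. Zhang, Maximizing the total profit of rectangles packed into a rectangle, Algorithmica 47 (2007) 323–342.

[11] A. Meir, L. Moser, On packing of squares and cubes, J. Combin. Theory 5 (1968) 126–134.

[12] I. Schiermeyer, Reverse-Fit: a 2-optimal algorithm for packing rectangles, in: Algorithms (ESA 94), Lecture Notes in Computer Science, Vol. 855, Springer, Berlin, 1994, pp. 290–299.

[13] A. Steinberg, A strip-packing algorithm with absolute performance bound 2, SIAM J. Comput. 26 (1997) 401–409.
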